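# A Simpler Proof of the Voronoi Spanning Tree Bound for the Steiner Problem in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzin and Vahdati Daneshmand showed that, in a connected undirected network with positive edge weights, no Steiner tree is shorter than a minimum spanning tree of an auxiliary network built from the Voronoi regions of the terminals. We prove this bound by repeating one operation: each Steiner node is merged into a nearest terminal and loses one of its edges. The order of the nodes is arbitrary, and no case analysis is needed. We then use the same operation to prove the associated test condition for eliminating non-terminals, and a version of it for higher degrees in Steiner trees whose leaves are all terminals.

**Keywords:** Steiner problem; lower bounds; Voronoi regions; reduction tests

## 1 Introduction

In the Steiner problem in networks, one looks for a shortest tree that contains a given set of vertices of a weighted graph. Exact algorithms for this problem use lower bounds to recognize vertices and edges which cannot belong to an optimal solution.

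Our subject is the spanning tree bound of Polzin and Vahdati Daneshmand [6, Observation 3.8], which underlies a part of their reduction test VR. Their paper is mainly algorithmic and designates no main theorem. We take this bound, which has the most substantial proof there, as its main mathematical result. In section 2, we give a short proof of it in full generality. In section 3, we derive the test condition which is stated after it in [6] without proof. Some remarks follow in section 4. For general background, see [2].

### 1.1 Definitions and Notations

Let $G=(V,E,c)$ be a connected undirected network with positive edge weights, and let $R\subseteq V$ be a set of $r\ge 1$ **terminals**. A **Steiner tree** is a tree $T$ in $G$ containing $R$. Its weight is denoted by $c(T)$, and its vertices outside $R$ are its **Steiner nodes**. We write $d(u,v)$ for the distance between $u$ and $v$ in $G$.

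For every vertex $v$, fix a nearest terminal $base(v)$, breaking ties arbitrarily, and put
$$\rho(v):=d(v,base(v))=\min_{z\in R}d(v,z).$$
Every terminal $z$ has $base(z)=z$ and $\rho(z)=0$. Its **Voronoi region** is $N(z):=\{v\in V\mid base(v)=z\}$.

The **auxiliary network** $G'=(R,E',d')$ of [6] has an edge between two distinct terminals $z$ and $z'$ whenever some edge of $G$ joins their regions. Its length is
$$d'(z,z'):=\min\bigl\{\min\{\rho(u),\rho(v)\}+c(u,v)\ \bigm|\ (u,v)\in E,\ u\in N(z),\ v\in N(z')\bigr\}.$$

To **merge** a vertex $v$ into a terminal $z$ means to replace the end $v$ of every edge at $v$ by $z$, and then to discard $v$.

### 1.2 About Earlier Work

The graph $(R,E')$ goes back to Mehlhorn [3], who uses the lengths $\rho(u)+c(u,v)+\rho(v)$ to obtain an upper bound. The lengths $d'$, the lower bound, and the plan of turning a Steiner tree into a spanning tree of $G'$ are due to [6].

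The proof in [6] pays for each edge of the spanning tree with a path of the Steiner tree. It builds a contracted auxiliary tree and removes its leaves in a special order, whose existence requires a counting argument. An invariant links this tree to the growing spanning tree. Finally, an analysis of two cases shows that the chosen paths are edge-disjoint. This is the only earlier proof known to us; we have not been able to check the treatment in the dissertation [5].

Rehfeldt and Koch [7] extend the related radius bounds of [6] to more general regions and to the prize-collecting problem. Other bounds in terms of spanning trees come from dual solutions of cut relaxations; see [4] for a recent account.

The operation we use is familiar from approximation algorithms. Identifying vertices of a tree and deleting edges between them is the basic step of Zelikovsky [9], and Robins and Zelikovsky [8] contract Steiner nodes into terminals. What we add is a labelling of the edges under which this operation proves the bound. Our proofs use no result of these papers.

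## 2 The Lower Bound

We first overcharge the Steiner tree by $\rho(v)$ for each Steiner node $v$. Merging $v$ into its base then makes one edge superfluous, and this edge returns at least the same amount.

**Observation 2.1** ([6, Observation 3.8]) For every Steiner tree $T$, the network $G'$ has a spanning tree of weight at most $c(T)$.

**Proof:** Root $T$ at a terminal. For each vertex $u$ with parent $p$, give the edge $(u,p)$ the label $\rho(u)+c(u,p)$. Labels will never change. They have two properties:

(a) Their sum is $c(T)+\sum_v\rho(v)$, where $v$ runs over the Steiner nodes, since $\rho$ vanishes on $R$.

(b) The label of an edge is at least the $\rho$-value of each of its ends, since $\rho(p)\le\rho(u)+c(u,p)$ by the triangle inequality.

Now treat the Steiner nodes $v$ one at a time, in any order:

> Delete the first edge of the path from $v$ to $base(v)$ in the current tree, and merge $v$ into $base(v)$.

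The deletion leaves two trees, one containing $v$ and the other $base(v)$, so the merge produces a tree again. Only terminals ever gain edges, so the deleted edge was incident with $v$ already in $T$. By (b), its label is at least $\rho(v)$.

By (a), we end with a tree on $R$ whose labels sum to at most $c(T)$. Each of its edges stems from an edge $(u,p)$ of $T$ and now joins $base(u)$ and $base(p)$. These terminals are distinct, because a tree has no loops. So the edge belongs to $G'$, and by the definition of $d'$ its length there is at most its label $\rho(u)+c(u,p)$. □

## 3 Using the Bound for Reductions

To eliminate a non-terminal $x$, one needs a stronger bound for the trees that contain $x$. We obtain it by cutting the tree apart at $x$ and applying the same operation to the resulting forest.

For each terminal $z$, consider the length of a shortest path from $x$ to $z$ containing no other terminal (infinity if there is no such path). Let $d_1(x)\le\dots\le d_r(x)$ be these lengths in sorted order. Ordinary distances are no larger, so the bound below also holds with them.

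Let $L_m$ be the sum of the $m$ smallest edge lengths in a minimum spanning tree of $G'$. We use one standard fact: every forest with $m$ edges in $G'$ has weight at least $L_m$. This is the optimality of the greedy algorithm [1] for the matroid of forests with at most $m$ edges.

**Observation 3.1** Let $T$ be a Steiner tree whose leaves are all terminals, and let $x$ be a Steiner node of degree at least $k\ge1$ in $T$. Then $k\le r$ and
$$c(T)\ \ge\ d_1(x)+\dots+d_k(x)+L_{r-k}.$$

**Proof:** Split $x$ into copies $x_1,\dots,x_k$, distributing its edges so that each copy receives at least one. This gives a forest $F$ with $k$ components, which we root at the copies. Each component contains a leaf of $T$, hence a terminal, so $k\le r$. The copies count as Steiner nodes and inherit the base and the $\rho$-value of $x$.

Let $\sigma(v)$ be the distance in $F$ from $v$ to a nearest terminal of its component. Then $\sigma\ge\rho$, and $\sigma$ vanishes on $R$. The paths defining $\sigma(x_1),\dots,\sigma(x_k)$ end at distinct terminals and contain no other terminals. Therefore
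$$s:=\sum_{j=1}^k\sigma(x_j)\ \ge\ \sum_{j=1}^k d_j(x).$$

Give the edge from $u$ to its parent $p$ the label $\sigma(u)+c(u,p)$. Property (b) holds with $\sigma$ in place of $\rho$. As the roots have no parents, the labels sum to $c(T)-s+\sum_v\sigma(v)$, where $v$ runs over all Steiner nodes of $F$, including the roots.

We merge these Steiner nodes $v$ into their bases one at a time, always keeping a forest with $k$ components, each containing a terminal. There are two cases:

I) $v$ and $base(v)$ lie in the same component. We apply the operation of section 2 to this component.

II) They lie in different components. We delete the first edge of a path from $v$ to a terminal of its own component, and merge $v$ into $base(v)$. The part containing $v$ becomes attached to the component of $base(v)$, and the part left behind still contains a terminal.

In both cases, the deleted edge was incident with $v$ in $F$, so its label is at least $\sigma(v)$. We end with a forest on $R$ with $r-k$ edges whose labels sum to at most $c(T)-s$. As in section 2, each of these edges belongs to $G'$, and since $\sigma\ge\rho$, its length there is at most its label. Hence $L_{r-k}\le c(T)-s$. □

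In a Steiner tree of minimum weight, all leaves are terminals, so every Steiner node has degree at least two. Moreover, $L_{r-2}$ is the weight of a minimum spanning tree of $G'$ without its longest edge. Thus, for $r\ge2$, the case $k=2$ gives the test condition of [6]: the vertex $x$ can be deleted if $d_1(x)+d_2(x)+L_{r-2}$ exceeds the weight of a known Steiner tree. For $r\ge 3$, the case $k=3$ gives in the same way a condition under which no optimal tree contains $x$ with degree three or more.

## 4 Concluding Remarks

A Steiner tree may enter and leave the same Voronoi region many times, which makes it difficult to assign disjoint paths to the edges of a spanning tree of $G'$. With the labels of section 2, no such assignment is needed. Each surviving edge pays for itself, and any edge at a Steiner node is expensive enough to pay for that node.

The proof of Observation 2.1 uses only that $\rho$ vanishes on $R$, that $|\rho(u)-\rho(v)|\le c(u,v)$ on every edge, and that each terminal is its own base. So the bound holds for every partition of $V$ with exactly one terminal in each part, provided that $\rho$ in the definition of $d'$ remains the distance to a nearest terminal.
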